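# The price of normality: how far can local projections be smoothed in wild VARs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing local projections over a fixed number $H$ of horizons gives estimators of a vector autoregression that remain Gaussian at unit roots. We ask how fast $H$ may grow with the sample size $T$, and how much efficiency any Gaussian estimator must give up. A closed-form smoother is asymptotically normal uniformly over all nonexplosive VARs whenever $H/T\to0$, and this condition is sharp. The result allows arbitrary unit and near-unit roots, polynomial trends, arbitrary initial values and conditional heteroscedasticity. The smoother attains the Gaussian information bound away from the unit circle, and it can be brought within any diverging factor of that bound everywhere. No estimator does better. At every VAR with a root within $O(1/T)$ of the unit circle, a diverging loss is unavoidable for estimators that are uniformly normal or whose distribution can be uniformly bootstrapped.

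**Keywords:** smoothed local projections, minimum distance, unit roots, uniform inference, efficiency bounds, wild bootstrap.

## 1 Introduction

Least squares is efficient in a stable Gaussian vector autoregression (VAR), but its limit distribution changes at unit roots. Lag-augmented local projections (LP) stay Gaussian there at the cost of precision (Jordà, 2005; Montiel Olea and Plagborg-Møller, 2021). Gafarov, Karamysheva, Polbin and Skrobotov (2024, henceforth GKPS) connect the two approaches. They fit the VAR recursion to the first $H$ LP estimates by minimum distance (MD) and obtain Gaussian limits in any fixed nonexplosive VAR($p$). They also observe that $H=p$ nests the lag-augmented estimator of Toda and Yamamoto (1995). Their theory holds $H$ fixed. In their simulations more smoothing can shorten intervals but becomes unreliable for persistent data, and they recommend $H=5p$.

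This raises two questions. How many horizons can be smoothed before normality fails? Could another Gaussian estimator recover the precision that is still missing at that point? We answer both.

*The limit of smoothing.* We study the smoother obtained by regressing the LP estimates on their own lags across horizons. It is asymptotically normal uniformly over all nonexplosive VARs whenever $H/T\to0$. We impose no bound on the coefficients and no restriction on the location, multiplicity or separation of the roots. Under homoscedasticity, its precision is $T$ times the $H$-step forecast error variance of the state vector.

*The price of normality.* Let $\rho$ be the largest modulus of an autoregressive root. If $T(1-\rho)\to\infty$, smoothing can attain the Fisher information bound. If $T(1-\rho)$ is bounded, its loss relative to that bound can be made to diverge as slowly as desired. A finite-sample inequality shows that the loss must then diverge for every uniformly normal estimator. The same holds for every estimator, Gaussian or not, whose error distribution can be estimated uniformly by any resampling method.

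*Impulse responses.* GKPS guard against delta-method failure by keeping some weight on the raw LP estimate. We prove that at horizon $h$ any weight of larger order than $\sqrt{h/T}$ suffices.

The closest positive result is that of Han, Phillips and Sul (2011) for the scalar AR(1). Their difference-based estimator is uniformly normal, efficient under stationarity, and within a slowly varying factor of rate $T$ at unity. Instrumental variable methods give uniform inference for a scalar root of any size (Magdalinos and Petrova, 2025) and for homoscedastic VARs that are at most I(1) and have no seasonal roots (Holberg and Ditlevsen, 2023). The uniform LP results of Montiel Olea and Plagborg-Møller (2021), Dufour and Wang (2024) and Guo, Wang and Xu (2026) require the lag polynomial to split into a stable factor and diagonal persistent factors. The last paper improves efficiency through overidentification while keeping the $\sqrt T$ rate. On the negative side, Basawa et al. (1991) show that the ordinary bootstrap fails for least squares at unity. To our knowledge, near-efficient Gaussian estimation over the whole nonexplosive class is new, and the lower bound for all estimators is new even in the AR(1).

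Section 2 gives the model and the estimator. Section 3 states the main results. Section 4 applies them to impulse responses, and Section 5 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

## 2 "Wild" VAR model

### 2.1 Nonstationary and heteroscedastic data

We observe an $n$-vector series satisfying
$$y_t=V\mu_t+A_1y_{t-1}+\dots+A_py_{t-p}+\eta_t,\qquad t=1,\dots,T,\tag{1}$$
together with its initial values, where $\mu_t=(1,t,\dots,t^k)'$. Put $d=np$, $A=(A_1,\dots,A_p)$, $Y_t=(y_t',\dots,y_{t-p+1}')'$ and $J=(I_n,0)'$. With $F$ the companion matrix, $Y_t=FY_{t-1}+J(V\mu_t+\eta_t)$. Let $\rho(A)$ be the spectral radius of $F$.

**Assumption 1.** *The process $(\eta_t)_{t\in\mathbb Z}$ is strictly stationary with covariance matrix $\Sigma$, and:*

1. *It is a martingale difference sequence for a filtration $\mathcal F_t$.*
2. *$\mathbb E[\eta_t\eta_t'\mid\mathcal F_{t-1}]\succeq\underline\sigma^2I$ for some $\underline\sigma>0$.*
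3. *$\mathbb E\|\eta_t\|^8<\infty$, and its joint cumulants up to order eight are absolutely summable over lags.*

The third condition is used by Gonçalves and Kilian (2007) and replaces the mixing condition of GKPS. The assumption covers the asymmetric heteroscedasticity design in the GKPS simulations.

**Assumption 2.** *$A\in\mathcal A=\{A:\rho(A)\le1\}$.*

The integers $n,p,k$ and the law of $(\eta_t)$ are fixed. A limit holds *uniformly* if it holds along every sequence of $A\in\mathcal A$, $V$ and $Y_0$. The initial value may be random and may depend on the innovations.

Let $C_h$ be the reduced-form impulse responses, with $C_0=I$ and $C_h=0$ for $h<0$. The matrix $c_h=F^hJ$ stacks $C_h,\dots,C_{h-p+1}$, and $C_h=Ac_{h-1}$ for $h\ge1$. The $m$-step forecast error variance of $Y_t$ is
$$\Gamma_m=\sum_{h=0}^{m-1}c_h\Sigma c_h'.$$
It is invertible for $m\ge p$, because $(c_0,\dots,c_{p-1})$ is block triangular with identity diagonal blocks.

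### 2.2 Smoothed local projections in closed form

We run all projections on the common sample $t=1,\dots,N$, where $N=T-H$. Let $\hat\eta_t$ be the residuals from regressing $y_t$ on $(\mu_t,Y_{t-1})$, and let $\hat\Sigma=N^{-1}\sum_t\hat\eta_t\hat\eta_t'$. The LP estimators are
$$\hat C_h=\frac1N\sum_{t=1}^Ny_{t+h}\hat\eta_t'\hat\Sigma^{-1}.$$
This formula also gives $\hat C_0=I$ and $\hat C_{-1}=\dots=\hat C_{-p}=0$. Let $\hat c_h$ stack $\hat C_h,\dots,\hat C_{h-p+1}$. Since $\mu_{t+h}$ is linear in $\mu_t$, (1) gives the exact identity
$$\hat C_h=A\hat c_{h-1}+\hat r_h\hat\Sigma^{-1},\qquad \hat r_h=\frac1N\sum_{t=1}^N\eta_{t+h}\hat\eta_t',\qquad 1\le h\le H.\tag{2}$$
The LP estimates therefore follow the same VAR across horizons, with small errors. We estimate it by
$$\hat A=\Big(\sum_{h=1}^H\hat C_h\hat\Sigma\hat c_{h-1}'\Big)\hat\Gamma^{-1},\qquad\hat\Gamma=\sum_{h=0}^{H-1}\hat c_h\hat\Sigma\hat c_h'.\tag{3}$$
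The smoothed responses $\tilde C_h$ and $\tilde c_h$ are those of the VAR with coefficients $\hat A$.

Estimator (3) is an instance of the projection minimum distance method of Jordà and Kozicki (2011). The residuals $\hat C_h-A\hat c_{h-1}$ are an invertible linear transformation of the discrepancies $\hat C_h-C_h(A)$ that GKPS minimize. For fixed $H$ and conditionally homoscedastic innovations, the vectorized residuals are asymptotically uncorrelated across $h$, with variance $\Sigma^{-1}\otimes\Sigma/T$. So (3) uses the optimal MD weights in that case, without inverting a matrix whose size grows with $H$. GKPS implement diagonal weights and horizon-specific samples. Our theorems concern version (3).

## 3 Gaussian inference and its price

### 3.1 Smoothing over a growing number of horizons

Define the scores and their feasible analogs,
$$\xi_t=\Big(\Gamma_H^{-1}\sum_{j=1}^Hc_{j-1}\eta_{t-j}\Big)\otimes\eta_t,\qquad\hat\xi_t=\Big(\hat\Gamma^{-1}\sum_{j=1}^H\tilde c_{j-1}\hat\eta_{t-j}\Big)\otimes\hat\eta_t.$$
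Put $\Omega_H=\mathbb E\xi_t\xi_t'$ and $\hat\Omega=(N-H)^{-1}\sum_{t=H+1}^N\hat\xi_t\hat\xi_t'$. Under conditional homoscedasticity, $\Omega_H=\Gamma_H^{-1}\otimes\Sigma$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $H\ge p$ and $H/T\to0$. Then, uniformly,*
$$\sup_{x\in\mathbb R,\ a\ne0}\Big|P\Big(\sqrt T\,a'\operatorname{vec}(\hat A-A)\le x\sqrt{a'\Omega_Ha}\Big)-\Phi(x)\Big|\to0\tag{4}$$
*and $\Omega_H^{-1/2}\hat\Omega\,\Omega_H^{-1/2}\overset p\to I$.*

*Proof.* See Appendix A.1.

The scores are arranged as martingale differences, a device used for LP by Xu (2023), so no bandwidth is needed. With i.i.d. standard normal multipliers $\zeta_t$, the wild bootstrap draw $\{T(N-H)\}^{-1/2}\sum_{t=H+1}^N\hat\xi_t\zeta_t$ has conditional law $N(0,\hat\Omega/T)$. By Theorem 1 it is uniformly valid for every linear combination of the coefficients, including the superconsistent ones.

**Example 1.** Consider a scalar AR(2) with i.i.d. errors. At $A=(1,0)$, the least squares estimator of $A_1+A_2$ has a Dickey–Fuller limit at rate $T$. Here $c_0=(1,0)'$ and $c_h=(1,1)'$ for $h\geq 1$, so
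$$\sqrt{T(H-1)}\,(\hat A_1+\hat A_2-1)\rightsquigarrow N(0,1).$$
At the I(2) point $A=(2,-1)$, least squares converges at rate $T^2$. Now $c_h=(h+1,h)'$, and the same estimator satisfies
$$\sqrt{TH(H^2-1)/12}\,(\hat A_1+\hat A_2-1)\rightsquigarrow N(0,1).$$
Both rates approach those of least squares as $H$ approaches the order of $T$. ∎

### 3.2 Efficiency gains from smoothing

We measure efficiency in the *Gaussian benchmark*, where $\eta_t$ is i.i.d. $N(0,\Sigma)$, $V=0$, $Y_0=0$, and only $A$ is unknown. Write $P_A$ for the law of the sample. The Fisher information for $\operatorname{vec}A$ is
$$\mathcal I_T=\Big(\sum_{t=1}^{T-1}\Gamma_t\Big)\otimes\Sigma^{-1}.$$
The efficiency loss of the smoother in its worst direction is
$$\Lambda_T(A)=\sup_{a\neq0}\frac{a'\Omega_Ha/T}{a'\mathcal I_T^{-1}a}.$$

**Theorem 2.** *There is a constant $K_d$, depending only on $d$, such that for all $A\in\mathcal A$ and $d\le H<T$,*
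$$1-H/T\le\Lambda_T(A)\le K_d\,(T/H)^{2d-1}.$$
*If $\rho(A)^{H/d}\le1/2$, then also $\Lambda_T(A)\le1+K_d\,\rho(A)^{H/d}$.*

*Proof.* See Appendix A.2.

Thus one choice of $H$ is asymptotically efficient along every sequence of models with $H(1-\rho)\to\infty$.

### 3.3 A lower bound for all estimators

Let $\check A$ be any estimator in the Gaussian benchmark, and put
$$\Psi_{A,a}(x)=P_A\big(a'\operatorname{vec}(\check A-A)\le x\big).$$
We consider two ways in which $\check A$ may support standard inference.

- It is *$\epsilon$-normal* if for every $A\in\mathcal A$ and $a\ne0$ there is a number $\sigma>0$ with $\sup_x|\Psi_{A,a}(x)-\Phi(x/\sigma)|\le\epsilon$.
- It is *$\epsilon$-bootstrappable* if for every $a\neq0$ there is a distribution function $\hat\Psi_a$, computed from the data, such that $P_A(\sup_x|\hat\Psi_a(x)-\Psi_{A,a}(x)|>\epsilon)\le\epsilon$ for all $A\in\mathcal A$.

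A sequence of estimators is *uniformly normal*, or *uniformly bootstrappable*, if the property holds with $\epsilon\to0$. Under the conditions of Theorem 1, the smoother is both.

**Theorem 3.** *Let $T>p$ and $\ell=\min\{\log(1/\epsilon),T\}\ge8$. For every $A\in\mathcal A$ with $\rho=\rho(A)>0$ there is a vector $a\ne0$ such that every $\epsilon$-normal or $\epsilon$-bootstrappable estimator satisfies, for all $M>0$,*
$$P_A\Big(|a'\operatorname{vec}(\check A-A)|<M\sqrt{a'\mathcal I_T^{-1}a}\Big)\le4\epsilon+\frac{43M}{\sqrt{\rho^T\ell}}.\tag{5}$$

*Proof.* See Appendix A.3.

At any unit root, real or complex, a distributional approximation of accuracy $\epsilon$ therefore inflates the estimation error by a factor of order at least $\sqrt\ell$. Together, the three theorems answer the questions in the introduction.

**Corollary 1.** *In the Gaussian benchmark, let $A_T\in\mathcal A$ and $\rho_T=\rho(A_T)$.*

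1. *If $T(1-\rho_T)\to\infty$, then $\Lambda_T(A_T)\to1$ for some $H=o(T)$.*
2. *For every $R_T\to\infty$ there is an $H=o(T)$, not depending on $A_T$, with $\|\mathcal I_T^{1/2}\operatorname{vec}(\hat A-A_T)\|=O_p(R_T)$.*
3. *If $T(1-\rho_T)$ is bounded, then $\|\mathcal I_T^{1/2}\operatorname{vec}(\check A-A_T)\|\overset p\to\infty$ for every uniformly normal or uniformly bootstrappable $\check A$.*
4. *For $p\le H<T$, (4) holds uniformly if and only if $H/T\to0$.*

*Proof.* See Appendix A.4.

**Remark 1.** Theorem 3 concerns the law of the estimation error, which is the law that the wild bootstrap of GKPS estimates. It does not exclude rate-optimal inference by test inversion (Hansen, 1999; Mikusheva, 2007). Nor does it exclude normal $t$-ratios whose scale remains random in the limit (So and Shin, 1999).

## 4 Application to weighted impulse responses

Let $\psi_h=f'C_h\beta$ for given nonzero vectors $f$ and $\beta$. Its gradient in $A$ can vanish, and the smoothed response then need not be normal (Benkwitz, Lütkepohl and Neumann, 2000). In the spirit of GKPS, consider
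$$\hat\psi_h^\nu=(1-\nu)f'\tilde C_h\beta+\nu f'\hat C_h\beta$$
with a nonrandom weight $\nu\in(0,1]$.

For an array $G=(G_1,\dots,G_H)$ of $n\times n$ matrices, define
$$\sigma^2(G)=\mathbb E\Big(\sum_{j=1}^H\eta_t'G_j\eta_{t-j}\Big)^2,\qquad\hat\sigma^2(G)=\frac1{N-H}\sum_{t=H+1}^N\Big(\sum_{j=1}^H\hat\eta_t'G_j\hat\eta_{t-j}\Big)^2.$$
The standard error is $\hat\sigma_\nu/\sqrt T$, where $\hat\sigma_\nu=\hat\sigma\big((1-\nu)\hat G^{MD}+\nu\hat G^{LP}\big)$ and
$$\hat G_j^{LP}=\tilde C_{h-j}'f\beta'\hat\Sigma^{-1},\qquad\hat G_j^{MD}=\Big(\sum_{i=1}^h\tilde C_{h-i}'f\beta'\tilde c_{i-1}'\Big)\hat\Gamma^{-1}\tilde c_{j-1}.$$

**Theorem 4.** *Under the conditions of Theorem 1, let $1\le h\le H$ and $\nu^2T/h\to\infty$, where $h,\nu,f,\beta$ may vary with $T$. Then, uniformly,*
$$\sqrt T(\hat\psi_h^\nu-\psi_h)/\hat\sigma_\nu\rightsquigarrow N(0,1).$$
*Under conditional homoscedasticity, $\hat\sigma_\nu^2/\{v^{MD}+\nu^2(v^{LP}-v^{MD})\}\overset p\to1$, where*
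$$v^{MD}=\nabla\psi_h'\,\Omega_H\nabla\psi_h\ \le\ v^{LP}=\beta'\Sigma^{-1}\beta\sum_{j<h}f'C_j\Sigma C_j'f$$
*and the gradient is taken in $\operatorname{vec}A$.*

*Proof.* See Appendix A.5.

One admissible weight is $\nu^2=h/\sqrt{HT}$. For a random walk it gives the variance $(h^2/H)(1+o(1))$. The corresponding variances are $h$ for LP, $h^2$ for the lag-augmented autoregression, and between 1 and 2 for the estimators of Guo, Wang and Xu (2026). At a fixed horizon, ours tends to zero as $H$ grows.

## 5 Conclusion

Local projections can be smoothed over any vanishing fraction of the sample without losing normality anywhere in the nonexplosive region. Relative to the Gaussian information bound, normality can be had at no cost when $T(1-\rho)\to\infty$. When $T(1-\rho)$ is bounded, it costs a factor that must diverge but may do so arbitrarily slowly.

These gains require a correctly specified VAR, and we do not claim the robustness of raw LP to misspecification (Montiel Olea et al., 2026). The benchmark excludes information carried by drifts or large initial values, and Theorem 4 treats the impact vector as given. We have not studied the choice of $H$ in finite samples.

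# Appendix

## A Proofs of the main results

All statements are equivariant under $y_t\mapsto\Sigma^{-1/2}y_t$, so we set $\Sigma=I$. We argue along an arbitrary sequence of $(A,V,Y_0)$. The constant $K$ depends only on $n,p,k$ and the law of $(\eta_t)$. Matrix norms are Frobenius unless stated otherwise, and for sequences $\|x\|_q=(\sum_j\|x_j\|^q)^{1/q}$.

Write $\Gamma=\Gamma_H$ and $\Delta=(\hat A-A)\Gamma^{1/2}$. For $0\le h<H$, let $\gamma_h,\hat\gamma_h,\tilde\gamma_h$ be $\Gamma^{-1/2}$ times $c_h,\hat c_h,\tilde c_h$. Then $\sum_{h<H}\gamma_h\gamma_h'=I_d$. Put
$$r_h=\frac1N\sum_{t=1}^N\eta_{t+h}\eta_t',\qquad b_h=r_h-\hat r_h,\qquad\langle G,r\rangle=\sum_{j=1}^H\operatorname{tr}(G_j'r_j).$$
Let $|\cdot|_4$ be the empirical $L^4$ norm over $H<t\le N$. For an array of matrices with $n$ columns, set $(G*\eta)_t=\sum_{j=1}^HG_j\eta_{t-j}$ and $\|G\|_*=\|G\|_2+|G*\eta|_4$.

Lemma B.3 gives, for any sequence $1\le h\le H$,
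$$\sum_{j\le h}\|b_j\|^2=O_p(h/T^2),\qquad\hat\Sigma=I+O_p(T^{-1/2}).\tag{6}$$

### A.1 Proof of Theorem 1, uniform normality

**Step 1: the design matrix.** By (2), $\hat c_h=F\hat c_{h-1}+J\hat r_h\hat\Sigma^{-1}$, with $\hat c_0=J$. Hence
$$\hat c_h-c_h=\sum_{j=1}^hc_{h-j}(r_j-b_j)\hat\Sigma^{-1}.\tag{7}$$
Lemma B.1(c) gives $\mathbb E\|\sum_{j\le h}\gamma_{h-j}r_j\|^2\le K/N$ for each $h$. By Young's inequality and (6), the convolution of $\gamma$ with $b$ has $\ell^2$ norm at most $\|\gamma\|_2\|b\|_1=O_p(H/T)$. Therefore
$$\|\hat\gamma-\gamma\|_2=O_p(\sqrt{H/T}),\qquad\hat Q:=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}=I+O_p(\sqrt{H/T}).\tag{8}$$
In particular, $\hat\Gamma$ is invertible with probability tending to one.

**Step 2: linearization.** By (2) and (3), $\Delta\hat Q^{-1}=\sum_{h=1}^H\hat r_h\hat\gamma_{h-1}'$. By (7), this equals
$$\sum_hr_h\gamma_{h-1}'-\sum_hb_h\hat\gamma_{h-1}'+\sum_{j<h}r_h\hat\Sigma^{-1}r_j'\gamma_{h-1-j}'-\sum_{j<h}r_h\hat\Sigma^{-1}b_j'\gamma_{h-1-j}'.$$
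The first sum is $O_p(T^{-1/2})$ by Lemma B.1(c). The second is at most $\|b\|_2\|\hat\gamma\|_2=O_p(\sqrt H/T)$.

Each entry of the third sum is a combination of finitely many quadratic forms of the type in Lemma B.1(d), with entries of $\hat\Sigma^{-1}$ as coefficients. It is therefore $O_p(\sqrt H/T)$.

Expand the fourth sum into entries in the same way and sum over $h$ first. For each $j$, the factor multiplying an entry of $b_j$ has second moment at most $K/N$, by Lemma B.1(c). Cauchy–Schwarz in $j$ gives the bound $\|b\|_2\,O_p(\sqrt{H/T})=O_p(\sqrt H/T)$. Thus
$$\Delta=\sum_{h=1}^Hr_h\gamma_{h-1}'+O_p(\sqrt H/T)=O_p(T^{-1/2}).\tag{9}$$

**Step 3: normality.** Up to scale, every $a\ne0$ equals $\operatorname{vec}(D\Gamma^{1/2})$ for an $n\times d$ matrix $D$ with $\|D\|=1$. Put $G_j=D\gamma_{j-1}$. Then $\|G\|_2=1$ and $a'\Omega_Ha=\sigma^2(G)$. By (9),
$$a'\operatorname{vec}(\hat A-A)=\operatorname{tr}(D'\Delta)=\langle G,r\rangle+o_p(T^{-1/2}).$$
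Lemma B.4(a) applies along every sequence of directions. Pólya's theorem then gives (4).

**Step 4: the variance estimator.** The companion matrix of $\hat A$ is $F+J(\hat A-A)$. Telescoping its powers gives
$$\tilde c_h-c_h=\sum_{i=0}^{h-1}\tilde c_i\,\Delta\,\gamma_{h-1-i},\qquad h\le H.\tag{10}$$
For $m\le H$ we have $\sum_{i<m}\|\Delta\gamma_i\|\le\|\Delta\|\sqrt{md}=O_p(\sqrt{m/T})$. Apply Young's inequality to (10) and absorb $\tilde c-c$ on the left. For every matrix $W$ with $d$ columns, this gives
$$\sum_{h<m}\|W(\tilde c_h-c_h)\|^2\le O_p(m/T)\sum_{h<m}\|Wc_h\|^2.\tag{11}$$
In particular, $\|\tilde\gamma\|_2=O_p(1)$.

Premultiply (10) by $\Gamma^{-1/2}$ and expand each $\tilde\gamma_i\Delta$ into entries. This writes the array $(\tilde\gamma_{j-1}-\gamma_{j-1})_{j\le H}$ as a combination of at most $d^2H$ nonrandom arrays of norm at most one. The squared coefficients sum to $O_p(1/T)$. By Lemma B.4(c),
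$$\|\tilde\gamma-\gamma\|_*=O_p(\sqrt{H/T}),\qquad\|\gamma\|_*=O_p(1).\tag{12}$$
Now $a'\hat\Omega a=\hat\sigma^2(\hat G)$ with $\hat G_j=D\hat Q\tilde\gamma_{j-1}$. By (8) and (12), $\|\hat G-G\|_*=o_p(1)$. Lemma B.4(b) gives $a'\hat\Omega a/a'\Omega_Ha\overset p\to1$ along every sequence of directions. Polarization completes the proof. ∎

### A.2 Proof of Theorem 2, efficiency

The loss $\Lambda_T(A)$ is the largest eigenvalue of $\Gamma_H^{-1}\bar\Gamma$, where $\bar\Gamma=T^{-1}\sum_{t<T}\Gamma_t$. Since $\Gamma_t$ is increasing in $t$, we have $(1-H/T)\Gamma_H\preceq\bar\Gamma\preceq\Gamma_T$. Apply Lemma B.2 with $m=H$ and $M=T$. ∎

### A.3 Proof of Theorem 3, the lower bound

**Step 1: a damped family of VARs.** Choose a complex $v\neq0$ with $v^*F=\lambda v^*$ and $\lambda=\rho e^{i\theta}$. The vector $u=J'v$ is nonzero, since otherwise $v^*c_h=0$ for all $h$ and $\Gamma_p$ would be singular. Scale $v$ so that $\|u\|=1$, and set $B=\operatorname{Re}(\lambda uv^*)$. For all real $Y$ and $\eta$,
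$$|v^*(FY+J\eta)|^2=\rho^2|v^*Y|^2+2\eta'BY+|u^*\eta|^2.\tag{13}$$
For $0\le\kappa\le1/4$, let $A_\kappa=A-\kappa B$, with companion matrix $F_\kappa=F-\kappa JB$ and law $P_\kappa$.

The real subspace $\mathcal N=\{Y:v^*Y=0\}$ is invariant under $F$, and $F_\kappa=F$ on it. Taking $\eta=-\kappa BY$ in (13) gives $|v^*F_\kappa Y|\le|v^*Y|$. So $F_\kappa$ induces a contraction on $\mathbb R^d/\mathcal N$. Hence $A_\kappa\in\mathcal A$.

**Step 2: two likelihood bounds.** Put $\eta_t=y_t-AY_{t-1}$ under every $P_\kappa$. Summing (13) along the path from $Y_0=0$ gives
$$2\sum_{t=1}^T\eta_t'BY_{t-1}+\sum_{t=1}^T|u^*\eta_t|^2\ge0.\tag{14}$$
Consequently,
$$\log\frac{dP_\kappa}{dP_0}=-\kappa\sum_t\eta_t'BY_{t-1}-\frac{\kappa^2}2\sum_t\|BY_{t-1}\|^2\le\frac\kappa2\sum_t|u^*\eta_t|^2.$$
Under $P_0$, $|u^*\eta_t|^2$ is a convex combination of two independent $\chi_1^2$ variables, so $\mathbb E_0\exp(\kappa|u^*\eta_t|^2)\le e^{2\kappa}$. By Cauchy–Schwarz, every event $E$ satisfies
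$$P_\kappa(E)^2\le e^{2\kappa T}P_0(E).\tag{15}$$

Under $P_\kappa$, $\eta_t$ is conditionally $N(-\kappa BY_{t-1},I)$. Let $W_\kappa=\mathbb E_\kappa\sum_t\|BY_{t-1}\|^2$. Taking expectations in (14) gives $0\le-2\kappa W_\kappa+T+\kappa^2W_\kappa$. Thus $W_\kappa\le T/\kappa$ for $\kappa>0$. Since $\mathrm{KL}(P_\kappa\|P_{\kappa'})=(\kappa-\kappa')^2W_\kappa/2$, Pinsker's inequality gives
$$|P_\kappa(E)-P_{\kappa'}(E)|\le\tfrac12|\kappa-\kappa'|\sqrt{T/\kappa}.\tag{16}$$

**Step 3: the information at $A$.** We have
$$W_0=(\operatorname{vec}B)'\mathcal I_T\operatorname{vec}B=\sum_{j=1}^{T-1}(T-j)\|Bc_{j-1}\|^2.$$
The matrix $Bc_{j-1}=\operatorname{Re}(\lambda^juu^*)$ has rank at most two and trace $\rho^j\cos j\theta$. Its squared norm is therefore at least $\rho^{2j}\cos^2(j\theta)/2$. Also $\cos^2x+\cos^22x\ge7/16$, and $\lfloor T/4\rfloor\ge T/6$ for $T\ge8$. Hence
$$W_0\ge\frac{T\rho^T}4\sum_{j\le T/2}\cos^2j\theta\ge\frac{T\rho^T}4\cdot\frac7{32}\lfloor T/4\rfloor\ge\frac{\rho^TT^2}{112}.\tag{17}$$

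Take $a=\mathcal I_T\operatorname{vec}B/W_0$, so that $a'\operatorname{vec}B=1$ and $a'\mathcal I_T^{-1}a=1/W_0$. Write $S=a'\operatorname{vec}(\check A-A)$ and $\Psi_\kappa(x)=\Psi_{A_\kappa,a}(x)=P_\kappa(S+\kappa\le x)$. Because $4\sqrt{112}<43$, (5) follows from (17) once we show that
$$P_0(|S|<\tau)\le4\epsilon+4\tau T/\sqrt\ell\qquad\text{for all }\tau>0.\tag{18}$$
Set $\kappa_0=\ell/(4T)\le1/4$, and note that $\epsilon\le e^{-\ell}$.

**Step 4: normal estimators.** Let $\sigma$ be the scale at $(A,a)$. The event $E=\{S\le-\kappa_0\}$ has $P_{\kappa_0}(E)\ge1/2-\epsilon$ and $P_0(E)\le\exp(-\kappa_0^2/2\sigma^2)+\epsilon$. By (15) and $\ell\ge8$,
$$\exp\Big(\frac\ell2-\frac{\kappa_0^2}{2\sigma^2}\Big)\ge\Big(\frac12-\epsilon\Big)^2-e^{-\ell/2}>0.23>e^{-\ell/4}.$$
Thus $\sigma^2\ge\ell/(24T^2)$. Since $P_0(|S|<\tau)\le2\epsilon+\sqrt{2/\pi}\,\tau/\sigma$, we obtain (18).

**Step 5: bootstrappable estimators.** We first show that the error law is nearly constant along the family. This use of contiguity follows an idea in Beran (1997) and Leeb and Pötscher (2006).

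Let $\kappa\le\kappa_0$. By (15), the event $\sup|\hat\Psi_a-\Psi_0|>\epsilon$ has $P_\kappa$-probability at most $e^{-\ell/4}$. Since $e^{-\ell/4}+\epsilon<1$, some sample has $\hat\Psi_a$ within $\epsilon$ of both $\Psi_0$ and $\Psi_\kappa$. Hence $\sup|\Psi_\kappa-\Psi_0|\le2\epsilon$.

If $2\tau>\kappa_0$, the right side of (18) exceeds one. Otherwise put $\kappa_1=\kappa_0-2\tau$ and $E=\{S+\kappa_0\le\tau\}$. Then $P_{\kappa_0}(E)=\Psi_{\kappa_0}(\tau)$ and $P_{\kappa_1}(E)=\Psi_{\kappa_1}(-\tau)$. By (16),
$$\Psi_0(\tau)-\Psi_0(-\tau)\le4\epsilon+\tau\sqrt{T/\kappa_0}=4\epsilon+2\tau T/\sqrt\ell.$$
This proves (18). ∎

### A.4 Proof of Corollary 1

For part 1, take $H=\max\{d,\lceil\sqrt{T/(1-\rho_T)}\rceil\}$ in Theorem 2. For part 2, take $H=\max\{d,\lceil TR_T^{-1/d}\rceil\}$, so that $\Lambda_T=O(R_T^2)$, and apply Theorem 1.

In part 3, $\rho_T^T$ is eventually bounded away from zero and $\ell\to\infty$. The claim follows from (5) and the inequality $|a'x|\le(a'\mathcal I_T^{-1}a)^{1/2}\|\mathcal I_T^{1/2}x\|$.

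In part 4, sufficiency is Theorem 1. Suppose (4) holds uniformly and $H/T$ is bounded away from zero on a subsequence. Then $\hat A$ is uniformly normal, and $\Lambda_T$ is bounded on that subsequence by Theorem 2. So $\mathcal I_T^{1/2}\operatorname{vec}(\hat A-A)=O_p(1)$ there. This contradicts part 3 at any $A$ with $\rho(A)=1$. ∎

### A.5 Proof of Theorem 4, weighted impulse responses

**Step 1: linearization.** Put
$$G_j^{LP}=C_{h-j}'f\beta',\qquad D=\sum_jG_j^{LP}\gamma_{j-1}',\qquad G_j^{MD}=D\gamma_{j-1},\qquad g=\|G^{LP}\|_2.$$
Since $\sum_j\gamma_j\gamma_j'=I$, the array $G^{MD}$ is an orthogonal projection of $G^{LP}$, and $\|G^{MD}\|_2=\|D\|$. Hence $G^\nu=(1-\nu)G^{MD}+\nu G^{LP}$ satisfies
$$\|G^\nu\|_2^2=\|D\|^2+\nu^2(g^2-\|D\|^2)\ge\max\{\|D\|^2,\nu^2g^2\}.\tag{19}$$

By (6), (7) and Lemma B.1(c),
$$f'(\hat C_h-C_h)\beta=\langle G^{LP},r\rangle+O_p(g\sqrt h/T).$$
By (10), $f'(\tilde C_h-C_h)\beta=\sum_{j=1}^hf'\tilde C_{h-j}\Delta\gamma_{j-1}\beta$. By (11) with $m=h$, replacing $\tilde C$ by $C$ in this sum costs $O_p(g\sqrt h/T)$. What remains is $\operatorname{tr}(D'\Delta)$. So (9) gives
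$$\hat\psi_h^\nu-\psi_h=\langle G^\nu,r\rangle+T^{-1/2}O_p\big(g\sqrt{h/T}+\|D\|\sqrt{H/T}\big).$$
By (19), the remainder is $o_p(T^{-1/2}\|G^\nu\|_2)$. Lemma B.4(a) gives normality with scale $\sigma(G^\nu)$.

**Step 2: the standard error.** Set $\gamma_i=0$ for $i<0$. By (10),
$$\hat G_j^{LP}-G_j^{LP}=\sum_{i<h}\gamma_{h-j-1-i}'\big(\Delta'\tilde C_i'f\beta'\hat\Sigma^{-1}\big)+G_j^{LP}(\hat\Sigma^{-1}-I).$$
By (9) and (11), the squared norms of the matrices $\Delta'\tilde C_i'f\beta'\hat\Sigma^{-1}$ sum to $O_p(g^2/T)$. Expanding both terms into entries and applying Lemma B.4(c) gives $\|\hat G^{LP}-G^{LP}\|_*=O_p(g\sqrt{h/T})$.

Next, $\hat G_j^{MD}=\hat D\hat Q\tilde\gamma_{j-1}$ with $\hat D=\sum_{i=1}^h\tilde C_{h-i}'f\beta'\tilde\gamma_{i-1}'$. By (11), $\|\hat D-D\|=O_p(g\sqrt{h/T})$. With (8) and (12), this yields
$$\|\hat G^{MD}-G^{MD}\|_*=O_p\big(g\sqrt{h/T}+\|D\|\sqrt{H/T}\big).$$
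Both errors are $o_p(\|G^\nu\|_2)$, so Lemma B.4(b) gives $\hat\sigma_\nu/\sigma(G^\nu)\overset p\to1$.

Finally, $\nabla\psi_h=\operatorname{vec}(D\Gamma^{1/2})$. Under conditional homoscedasticity, $\sigma^2(G)=\|G\|_2^2$, $v^{MD}=\|D\|^2$ and $v^{LP}=g^2$. The variance formula is then (19). ∎

## B Auxiliary lemmas

Assumptions 1 and 2 hold throughout, with $\Sigma=I$. Call $\sum_{j=0}^mg_j'\eta_{t-j}$ a *unit average of order $m$* if $g$ is nonrandom and $\|g\|_2\le1$.

We use the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2). Arrange random variables in a table and multiply within rows. The joint cumulant of the row products is a sum over the partitions of the entries whose blocks link all rows together. Each such partition contributes the product of the cumulants of its blocks. Blocks of size one vanish for centered variables.

**Lemma B.1.** *Let $s_h$ and $s_h^\circ$ be entries of $r_h$ in two fixed positions. Let $H\le N$, and in (c) and (d) let $g$ be a nonrandom scalar sequence with $\|g\|_2\le1$.*

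*(a) Unit averages have eighth moments at most $K$.*

*(b) If $Z_t$ is a product of two or four unit averages of order $m$, then $\operatorname{Var}(M^{-1}\sum_{t=1}^MZ_t)\le Km/M+\vartheta_M$. Here $\vartheta_M\to0$ does not depend on $m$ or on the weights.*

*(c) $\mathbb E(\sum_{h=1}^Hg_hs_h)^2\le K/N$.*

*(d) $\mathbb E(\sum_{1\le j<h\le H}g_{h-j}s_hs_j^\circ)^2\le KH/N^2$.*

*Proof.* (a) Apply the Burkholder and Minkowski inequalities.

(b) Expand a joint cumulant of two to eight unit averages, taken at any dates, into cumulants of $\eta$. For a fixed pattern of lags, the sum over time of the absolute products of weights is at most one, by Cauchy–Schwarz. The cumulant is therefore bounded by $K$.

If it involves averages at dates $t$ and $s$ with $|t-s|>m$, only cumulants of $\eta$ spanning at least $|t-s|-m$ periods contribute. It is then bounded by a tail sum $\bar\kappa(|t-s|-m)$, where $\bar\kappa(l)\to0$. Every term in the product formula for $\operatorname{Cov}(Z_t,Z_s)$ contains such a factor. The variance is thus at most $KM^{-1}\{m+1+\sum_{l\le M}\bar\kappa(l)\}$.

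(c) Group the terms of $N\sum_hg_hs_h$ by the later date. This gives at most $N+H$ martingale differences, each with second moment at most $K$ by (a).

(d) **Step 1.** For $h\ne j$, all products of covariances in the expansion of $\mathbb Es_hs_j^\circ$ vanish, because $\eta_t$ is white noise. Only fourth cumulants remain, so $\sum_{h\ne j}|\mathbb Es_hs_j^\circ|\le K/N$. This bounds the mean of the quadratic form.

Its coefficient matrix has squared norm at most $H$. By (c), the covariance and cross-covariance matrices of $(s_h)$ and $(s^\circ_h)$ have operator norm at most $K/N$. Products of covariances therefore contribute at most $KH/N^2$ to its variance.

It remains to consider the matrix with entries $\operatorname{cum}(s_{h_1},s^\circ_{h_2},s_{h_3},s^\circ_{h_4})$, with rows indexed by $(h_1,h_2)$ and columns by $(h_3,h_4)$. We show that its operator norm is at most $KH/N^3$. Its contribution to the variance is then at most $KH^2/N^3\le KH/N^2$.

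**Step 2.** Apply the product formula to the table whose $i$th row has entries dated $t_i+h_i$ and $t_i$. The cumulant is bounded by $N^{-4}\sum_\pi k_\pi(h_1,\dots,h_4)$. Here $k_\pi$ is the sum over $t_1,\dots,t_4$ of the absolute product of the block cumulants of the partition $\pi$.

Form a multigraph with one vertex for each block and one edge for each row. It is connected, and every vertex has degree at least two. Suppose that deleting some edges leaves it connected, and fix the $h_i$ of the other edges. All eight dates are then determined by $t_1$ and the differences of dates within blocks. By Assumption 1.3, the sum of $k_\pi$ over the $h_i$ of the deleted edges is at most $KN$.

**Step 3.** Call an edge a bridge if its deletion disconnects the graph. If each of the pairs $\{1,2\}$ and $\{3,4\}$ contains a non-bridge, all row and column sums of $k_\pi$ are at most $KNH$.

Otherwise suppose, by symmetry, that edges 3 and 4 are both bridges. Deleting them leaves three components, which the bridges join in a path. Each end component meets only one bridge, so the degree bound forces it to have at least as many edges as vertices. Hence edges 1 and 2 are loops, and both can be deleted without disconnecting the graph. The column sums are then at most $KN$, and the row sums are at most $KNH^2$.

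The operator norm is at most the geometric mean of the largest row sum and the largest column sum. In both cases this is at most $KNH$. ∎

The next two lemmas control the nonstationary regressors. Comparing the Gram matrix with finite-horizon Gramians follows Simchowitz et al. (2018). Filters built from the Cayley–Hamilton theorem are used for nonexplosive systems by Simchowitz, Boczar and Recht (2019).

**Lemma B.2.** *For $d\le m\le M$, $\Gamma_M\preceq K_d(M/m)^{2d-1}\Gamma_m$. If $\rho^{m/d}\le1/2$, then $\Gamma_M\preceq(1+K_d\rho^{m/d})\Gamma_m$.*

*Proof.* Let $l=\lfloor m/d\rfloor\ge m/(2d)$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$. Newton's interpolation formula and the Cayley–Hamilton theorem give, for $s\ge d$,
$$F^{ls}=\sum_{i=0}^{d-1}\mathsf h_{s-i}(\lambda_1^l,\dots,\lambda_{i+1}^l)\prod_{j=1}^i(F^l-\lambda_j^lI),$$
where $\mathsf h_{s-i}$ is the sum of all $\binom si$ monomials of degree $s-i$. So $F^{ls}$ is a linear combination of $I,F^l,\dots,F^{l(d-1)}$ whose absolute coefficients sum to at most $2^ds^{d-1}\rho^{l(s-d+1)}$.

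For $x\in\mathbb R^d$, put $\omega_s=\|x'F^{ls}\Gamma_l^{1/2}\|$. Then $\sum_{s<d}\omega_s^2\le x'\Gamma_mx$ and $x'\Gamma_Mx\le\sum_{0\le s\le M/l}\omega_s^2$. Bounding $\omega_s$ for $s\geq d$ by the triangle inequality and shifting the index gives
$$x'\Gamma_Mx\le\Big(1+K_d\sum_{1\le s\le M/l}s^{2d-2}\rho^{2ls}\Big)x'\Gamma_mx.$$
Both claims follow, since $\rho^{2l}\le\rho^{m/d}\le1$. ∎

**Lemma B.3.** *Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ on the regressors $(\mu_t,Y_{t-1})$, and let $\mathbf E_j$ have rows $\eta_{t+j}'$, $t=1,\dots,N$. For any sequence $h\ge0$,*
$$\sum_{j=0}^h\|\Pi\mathbf E_j\|^2=O_p(h+1).$$
*If $H/T\to0$, it follows that (6) holds and that $\sum_{t\le N}\|\hat\eta_t-\eta_t\|^2=O_p(1)$.*

*Proof.* **Step 1.** Let $X_0=0$ and $X_t=FX_{t-1}+J\eta_t$. The vector $(Y_{t-1}-X_{t-1},\mu_t)$ follows a homogeneous linear recursion of dimension $q=d+k+1$. Its eigenvalues $\lambda_1,\dots,\lambda_q$ are those of $F$ together with $k+1$ ones. By Cayley–Hamilton, each coordinate belongs to the nonrandom $q$-dimensional space
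$$\mathcal D=\Big\{x\in\mathbb R^N:\ \prod_{i=1}^q(1-\lambda_iL)x_t=0\text{ for }t>q\Big\},$$
where $L$ is the lag operator. Let $\Pi_0$ project on $\mathcal D$, and let $\bar X$ have rows $X_{t-1}'(N\Gamma_N)^{-1/2}$. The regressors lie in the span of $\mathcal D$ and the columns of $\bar X$. Put $\bar S=\bar X'(I-\Pi_0)\bar X$. Whenever $\bar S$ is invertible,
$$\|\Pi\mathbf E_j\|^2\le\|\Pi_0\mathbf E_j\|^2+\|\bar S^{-1}\|\big(\|\bar X'\mathbf E_j\|+\|\bar X\|\,\|\Pi_0\mathbf E_j\|\big)^2.$$
Here $\mathbb E\|\Pi_0\mathbf E_j\|^2=nq$ and $\mathbb E\|\bar X\|^2\le d$. The martingale property and Lemma B.1(a) give $\mathbb E\|\bar X'\mathbf E_j\|^2\le K$. It therefore suffices to prove that $\|\bar S^{-1}\|=O_p(1)$.

**Step 2.** Fix $0<\delta\le1/(2q)$, put $m=\lfloor\delta N\rfloor$, and define
$$\varphi(z)=\prod_{i=1}^q(1-\lambda_i^mz^m).$$
Its coefficients are real, with absolute sum at most $2^q$. It is divisible by $\prod_i(1-\lambda_iz)$, so $\varphi(L)x_t=0$ for $x\in\mathcal D$ and $t>qm$. By the adjugate formula, $\varphi(z)(I-Fz)^{-1}J$ is a polynomial of degree below $qm$. Its first $m$ coefficients are $c_0,\dots,c_{m-1}$.

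Hence for $t>qm$, $U_t=\varphi(L)X_{t-1}$ is a stationary moving average with covariance matrix $S_U\succeq\Gamma_m$. Applying Young's inequality to linear combinations of the columns of $(I-\Pi_0)\bar X$ gives
$$N\Gamma_N^{1/2}\bar S\,\Gamma_N^{1/2}\succeq4^{-q}\sum_{t=qm+1}^NU_tU_t'.$$
The coordinates of $S_U^{-1/2}U_t$ are unit averages of order $qm$. By Lemma B.1(b), the last sum dominates $NS_U/4$ with probability at least $1-K\delta-o(1)$. On that event, Lemma B.2 gives $\bar S\succeq K^{-1}\delta^{2d-1}I$. Since $\delta$ is arbitrary, $\|\bar S^{-1}\|=O_p(1)$.

**Step 3.** The residual matrix is $(I-\Pi)\mathbf E_0$. Thus $b_j=N^{-1}(\Pi\mathbf E_j)'\Pi\mathbf E_0$ and $\hat\Sigma=N^{-1}\mathbf E_0'\mathbf E_0+O_p(1/N)$. Summability of fourth cumulants gives $N^{-1}\mathbf E_0'\mathbf E_0=I+O_p(N^{-1/2})$. The remaining claims follow. ∎

**Lemma B.4.** *Let $H/T\to0$, and let $G\ne0$ be a nonrandom array of $n\times n$ matrices, possibly varying with $T$.*

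*(a) $K^{-1}\|G\|_2\le\sigma(G)\le K\|G\|_2$, and $\sqrt T\langle G,r\rangle/\sigma(G)\rightsquigarrow N(0,1)$.*

*(b) If $\|\hat G-G\|_*=o_p(\|G\|_2)$, then $\hat\sigma(\hat G)/\sigma(G)\overset p\to1$.*

*(c) For random scalars $\alpha_i$ and nonrandom arrays $G^{(i)}$,*
$$\Big\|\sum_i\alpha_iG^{(i)}\Big\|_*^2\le\Big(\sum_i\alpha_i^2\Big)\,O_p\Big(\sum_i\|G^{(i)}\|_2^2\Big).$$

*Proof.* Normalize $\|G\|_2=1$ and let $z_t=\eta_t'(G*\eta)_t$.

(a) Assumption 1.2 gives the lower bound on $\sigma(G)$. Each $z_t$ is a sum of $n$ products of two unit averages, so Lemma B.1 gives $\mathbb Ez_t^4\le K$ and $N^{-1}\sum_{t\le N}z_t^2-\sigma^2(G)\overset p\to0$.

By McLeish (1974, Theorem 2.3), the sum of a martingale difference array is asymptotically $N(0,1)$ if its sum of squares tends to one in probability and its largest squared term tends to zero in mean. The array $z_t/(\sqrt N\sigma(G))$ satisfies both conditions. Finally, $N\langle G,r\rangle-\sum_{t\le N}z_t$ is a sum of at most $2H$ martingale differences with bounded variances, so it is $o_p(\sqrt N)$.

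(b) Let $e_t=\hat\eta_t-\eta_t$. By Lemma B.3, $\|e\|_2=O_p(1)$, so $|e|_4=o_p(1)$. For any array $\check G$, the sequence $\check G*e$ has supremum at most $\|\check G\|_2\|e\|_2$ and $\ell^2$ norm at most $\sqrt H\|\check G\|_2\|e\|_2$. Hence
$$|\check G*e|_4\le\{H/(N-H)\}^{1/4}\|\check G\|_2\|e\|_2.$$
Hölder's inequality now gives $\hat\sigma(\check G)\le O_p(1)\|\check G\|_*$, simultaneously for all $\check G$. It also shows that $\hat\sigma(G)$ differs by $o_p(1)$ from the root mean square of $z_t$ over $H<t\le N$. The latter is $\sigma(G)+o_p(1)$ by Lemma B.1(b). Since $\hat\sigma$ is a seminorm, the claim follows.

(c) Use the triangle and Cauchy–Schwarz inequalities, together with the bound $\mathbb E\|G^{(i)}\|_*^2\le K\|G^{(i)}\|_2^2$ from Lemma B.1(a). ∎
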